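\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\bf Sure screening with a distributed surrogate likelihood: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{diao2024} screen the covariates of a generalized linear model by minimizing a surrogate likelihood under a sparsity constraint.
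Their main theorem asserts sure screening when each machine holds $n\gtrsim N^{(2/3)\tau_1+2\tau_2+\alpha}$ of the $N$ observations, where $\tau_1$, $\tau_2$ and $\alpha$ govern the weakest signal, the model size and the dimension.
This theorem cannot be proved at its stated strength: we give a Gaussian linear model that meets all of its hypotheses and in which the screening probability tends to zero.
We give a short proof that the theorem holds once $2/3$ is replaced by any constant larger than one, and we show that no constant smaller than one suffices.
The same proof yields the original exponent whenever $\tau_2>4\tau_1/3$.

\noindent{\bf KEY WORDS:} Distributed learning; Generalized linear models; Sure screening; Surrogate likelihood.
\end{abstract}

\section{Introduction}

A screening method reduces a very long list of covariates to a short one.
Its basic guarantee is the sure screening property of \citet{fan2008}: with probability tending to one, no active covariate is discarded.
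When the data are spread over many machines, one also wants to know how few observations per machine this guarantee can tolerate.

\citet{xu2014} obtained sure screening on a single machine by maximizing the likelihood under an $\ell_0$ constraint.
For distributed data, \citet{li2020} aggregated marginal correlations, while \citet{wang2017} and \citet{jordan2019} replaced the global likelihood by a local one with a corrected gradient.
\citet{diao2024} combined this surrogate with the $\ell_0$ constraint, and their main result, Theorem~3, asserts that the minimizer screens surely.
(We refer throughout to the arXiv version of May 2024.)
Later, \citet{lan2024} proved a screening result for a related algorithm in the linear model, assuming that the error caused by the initial value is no larger than the full-sample noise.
\citet{lin2025} studied distributed subset selection in generalized linear models.
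We know of no other proof of the theorem of \citet{diao2024}, and of no correction to it.

In this article, we show that the theorem is false as stated, and we give a short proof of a corrected version.
The proof bounds the slope of the surrogate at the true parameter in all sparse directions at once, and then uses convexity in one variable.
It dispenses with the original sum over under-fitted models, with the moderate deviation lemma of \citet{chen2012}, and with the design condition that this lemma requires.
The eigenvalue conditions are used only at the true parameter.
Our one additional tool is Dudley's entropy bound, which takes the place of the invalid step in the original argument.

The ingredients are known.
The decomposition of the surrogate gradient is that of \citet{wang2017} and \citet{jordan2019}, and the Lasso calculation follows \citet{bickel2009}.
Localization by convexity appears in \citet{geer2008}, \citet{xu2014} and \citet{diao2024}.
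Combining Maurey's sampling argument with Dudley's bound to control a quadratic process is the method of \citet{rudelson2008}; see also \citet{zhang2002} and \citet{srebro2010}.

Section~\ref{method} recalls the estimator, Section~\ref{SSP} states the two results, and Section~\ref{CR} records what remains open.
The Appendix contains the proofs, which use no result of \citet{diao2024}.

\section{Methodology}\label{method}

\subsection{Generalized linear models}

Given $\bX=(x_1,\dots,x_p)^\top$, let the response $y$ have density $\exp\{\theta y-b(\theta)+c(y)\}$ with $\theta=\bX^\top\be^*$.
The family is nondegenerate, and $\theta$ lies in a fixed compact interval $\bar\Theta$ in the interior of the natural parameter space.
Hence there are positive constants $\delta,\kappa,\mu$ such that
\begin{equation}\label{curv}
\kappa\le b''(\theta)\le\mu\qquad\text{whenever }\operatorname{dist}(\theta,\bar\Theta)\le\delta .
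\end{equation}
Let $S^*$ be the support of $\be^*$, let $S^*_c$ be its complement, and let $q=|S^*|\ge1$.

\subsection{Distributed variable screening method}

There are $N=mn$ independent copies $(\bX_{ij},y_{ij})$ of $(\bX,y)$, and machine $i\in\{1,\dots,m\}$ holds the $n$ copies with first index $i$.
The local and global losses are
\[
\cL_i(\be)=\frac1n\sum_{j=1}^n\{b(\bX_{ij}^\top\be)-y_{ij}\bX_{ij}^\top\be\},
\qquad
\cL(\be)=\frac1m\sum_{i=1}^m\cL_i(\be).
\]
For a nonrandom $\lambda>0$, the first machine computes a Lasso estimator $\widetilde\be$, that is, a minimizer of $\cL_1(\be)+\lambda\|\be\|_1$.
After collecting the gradients at $\widetilde\be$, it forms
\[
\ell(\be)=\cL_1(\be)-\langle\be,\nabla\cL_1(\widetilde\be)-\nabla\cL(\widetilde\be)\rangle,
\qquad
\widehat\be_{[k]}\in\underset{\|\be\|_0\le k}{\arg\min}\ \ell(\be).
\]
The selected model $\widehat S_{[k]}$ is the support of $\widehat\be_{[k]}$.
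Our results hold for every choice of minimizer.

\section{Sure screening property}\label{SSP}

All limits are taken as $N\to\infty$.
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote comparison up to constant factors.
Put $\eta=\sqrt{\ln p/n}$ and $\mathcal H(\be)=\nabla^2\ell(\be)=\nabla^2\cL_1(\be)$.
The conditions of \citet{diao2024} are as follows, with all constants positive.

\begin{enumerate}[label=(C\arabic*)]
\item $\ln p=O(N^\alpha)$, where $\alpha<1$.
\item $\min_{l\in S^*}|\beta^*_l|\ge w_1N^{-\tau_1}$ and $q<k\le w_2N^{\tau_2}$.
\item $\bv^\top\mathcal H(\be)\bv\ge c_1\|\bv\|_2^2$ whenever $\|\be-\be^*\|_2\le\delta_1$ and both $\bv$ and $\be$ are supported in a set $S\supset S^*$ with $|S|\le2k$.
\item $|x_{ij,l}|\le c_2$. Moreover, $x_{ij,l}^2\le c_3N^{-1}\sum_{i',j'}x_{i'j',l}^2\,b''(\bX_{i'j'}^\top\be^*)$ for all $i,j,l$.
\item $\bv^\top\mathcal H(\be)\bv\ge c_4\|\bv_{S^*}\|_2^2$ whenever $\|\bv_{S^*_c}\|_1\le3\|\bv_{S^*}\|_1$ and the linear predictors of $\be$ lie in $\bar\Theta$.
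\end{enumerate}
Since the design is random, we ask only that (C3), (C5) and the second part of (C4) hold with probability tending to one.
The original proof relies on two further requirements, which we make explicit.
\begin{enumerate}[label=(R\arabic*)]
\item With probability tending to one, $\bX_{ij}^\top\widetilde\be\in\bar\Theta$ for all $i,j$.
\item $p\to\infty$ and $\lambda\ge4c_2\sqrt\mu\,\eta$.
\end{enumerate}
Requirement (R1) is the standing assumption $\theta\in\bar\Theta$ of \citet{diao2024}, which they apply between $\be^*$ and $\widetilde\be$ in order to bound $b''$ and to invoke (C5).
Requirement (R2) is weaker than what they use: their final union bound takes $n\lambda^2\gtrsim N^{2\tau_2+\alpha}$, and under their hypotheses this forces both $p\to\infty$ and $\lambda/\eta\to\infty$.

For $\nu>0$, consider the rate conditions
\begin{equation}\label{rates}
\lambda=O(q\eta),\qquad \tau_1+\tau_2<(1-\alpha)/2,\qquad n\gtrsim N^{\nu\tau_1+2\tau_2+\alpha}.
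\end{equation}
Theorem~3 of \citet{diao2024} asserts that (C1)--(C5) and \eqref{rates} with $\nu=2/3$ imply $\Pr(S^*\subset\widehat S_{[k]})\to1$.
Our version is the following.

\begin{theorem}\label{thm:main}
Assume (C1)--(C5), (R1), (R2), and \eqref{rates} for some $\nu>0$.
Then $\widehat\be_{[k]}$ exists with probability tending to one, and $\|\widehat\be_{[k]}-\be^*\|_2=O_p(e_N)$, where
\begin{equation}\label{eN}
e_N=\sqrt{\frac{k\ln p}{N}}+\min(1,\sqrt q\,\lambda)\,\sqrt k\,\eta\,(\ln n)^{3/2}.
\end{equation}
In particular, $\Pr(S^*\subset\widehat S_{[k]})\to1$ in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\nu>1$;
\item $\tau_2>(2-\nu)\tau_1$;
\item $\lambda=O(\eta)$ and $\tau_2>(1-\nu)\tau_1$.
\end{enumerate}
\end{theorem}

Case (a) repairs the original statement for all $(\tau_1,\tau_2,\alpha)$ by changing one coefficient.
The number of machines may still grow polynomially, because $\nu\tau_1+2\tau_2+\alpha<1$ for $\nu\le2$.
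With $\nu=2/3$, case (b) gives the original conclusion at the original sample size when $\tau_2>4\tau_1/3$.
For the usual tuning $\lambda\asymp\eta$, case (c) widens this range to $\tau_2>\tau_1/3$.

The gradient bound of \citet[Lemma~3.5 of the arXiv version]{wang2017} does not give these ranges.
Its remainder in the sup norm is of order $\eta\|\widetilde\be-\be^*\|_1+\|\widetilde\be-\be^*\|_1^2$, where the second term is absent for linear models.
With $\|\widetilde\be-\be^*\|_1\lesssim q\lambda$, it would raise the term $2\tau_2$ in case (a) to $9\tau_2/2$, or to $5\tau_2/2$ for linear models.

The next theorem shows that a correction is unavoidable.

\begin{theorem}\label{thm:counter}
Let $2/3\le\nu<1$, and let $\tau_1,\tau_2,\alpha>0$ satisfy $\tau_1+\tau_2<(1-\alpha)/2$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\tau_2<2(1-\nu)\tau_1$, there is a sequence of Gaussian linear models with $\E\bX\bX^\top=I$ for which (C1)--(C5), (R1), (R2) and \eqref{rates} hold with $\lambda=q\eta$, and yet
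\[
\Pr(S^*\subset\widehat S_{[k]})\to0 .
\]
\item If $\tau_2<2(1-\nu)\tau_1/3$, the models can be chosen so that this happens for every $\lambda$ allowed by (R2) and \eqref{rates}.
\end{enumerate}
\end{theorem}

For example, the original statement fails at $\tau_1=1/4$, $\tau_2=1/12$ and $\alpha=1/6$, with $m=n=\sqrt N$.
Part (b) shows that retuning the Lasso within the allowed range does not rescue it.

The error in the original proof is the following.
The change in $\nabla\cL_1$ between $\be^*$ and $\widetilde\be$ is bounded there by $(\rho_1\mu/n)\|\widetilde\be-\be^*\|_2$, where $\rho_1$ is the largest eigenvalue of $\sum_j\bX_{1j}\bX_{1j}^\top$.
This bound is then taken to be small relative to $N^{-\tau_1}$ on the ground that $\lambda q\le nN^{-\tau_1}$.
That inference treats $\rho_1$ as bounded, whereas (C3) forces $\rho_1\ge c_1n/\mu$.
The change in $\nabla\cL$ is handled in the same way.
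Our proof does not bound the two changes separately, but uses the cancellation between them.

\section{Conclusion}\label{CR}

The threshold for the coefficient $\nu$ in \eqref{rates} is one: every larger value guarantees sure screening for all admissible $(\tau_1,\tau_2,\alpha)$, and no smaller value does.
At $\nu=1$ our bound loses a logarithmic factor, since \eqref{eN} gives sure screening when $n/\{N^{\tau_1+2\tau_2+\alpha}(\ln N)^{3/2}\}\to\infty$.
Under (R1) and (R2), the original statement with $\nu=2/3$ is false for $\tau_2<2\tau_1/3$ and true for $\tau_2>4\tau_1/3$.
Between these limits we have proved it for $\lambda\asymp\eta$, but have not decided it for the full range $\lambda=O(q\eta)$.
Our results concern the exact minimizer, and do not address the separate theorems of \citet{diao2024} on iterative hard thresholding.

\newpage
\appendix
\section*{Appendix}
\setcounter{equation}{0}
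\renewcommand\theequation{A.\arabic{equation}}

Throughout, $N$ is large and $C$ denotes a constant that does not depend on $N$.
Let $P$ denote expectation over one observation, $P_n$ the average over the first machine, and $P_N$ the average over all the data.
Put
\[
\|\bv\|_n^2=P_n(\bX^\top\bv)^2,\qquad D=\max_{l,l'}|(P_n-P)x_lx_{l'}| .
\]
Hoeffding's inequality and a union bound give $\Pr(D>C\eta)\le2/p$ and $\E D\le C\eta$.
For every $\bv$,
\begin{equation}\label{gram}
\big|\|\bv\|_n^2-P(\bX^\top\bv)^2\big|\le D\|\bv\|_1^2 .
\end{equation}
By (C1), (C2) and \eqref{rates},
\begin{equation}\label{eta}
\eta\lesssim N^{-\nu\tau_1/2-\tau_2},\qquad\text{and so}\qquad k\eta(\ln n)^{3/2}\to0 .
\end{equation}
Finally, the definition of $\ell$ gives
\begin{equation}\label{grad}
\nabla\ell(\be^*)=\nabla\cL(\be^*)+(P_N-P_n)\big[\bX\{b'(\bX^\top\widetilde\be)-b'(\bX^\top\be^*)\}\big].
\end{equation}
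The two lemmas below control the two terms on the right.

\begin{lemma}\label{lem:score}
If $\|\bX\|_\infty\le c_2$ and $\eta\to0$, then with probability at least $1-4/p$,
\[
\|\nabla\cL_1(\be^*)\|_\infty\le2c_2\sqrt\mu\,\eta
\qquad\text{and}\qquad
\|\nabla\cL(\be^*)\|_\infty\le2c_2\sqrt{\mu\ln p/N}.
\]
\end{lemma}

\begin{proof}
Let $\theta=\bX^\top\be^*$ and $|t|\le\delta/c_2$. By \eqref{curv},
\[
\E\big[e^{tx_l\{y-b'(\theta)\}}\mid\bX\big]=e^{b(\theta+tx_l)-b(\theta)-tx_lb'(\theta)}\le e^{\mu c_2^2t^2/2}.
\]
By Chernoff's bound with $t=\pm2\eta/(c_2\sqrt\mu)$, each coordinate violates the first inequality with probability at most $2/p^2$.
The same holds for the second, with $N$ in place of $n$.
\end{proof}

For the second lemma we use symmetrization \citep[Lemma~2.3.1]{vaart1996} followed by the entropy bound of \citet{dudley1967}, in the truncated form given by \citet{srebro2010}.
Let $\cF=-\cF$ be a pointwise measurable class of uniformly bounded functions.
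Let $\mathcal N(t)$ be its covering number at radius $t$ in $L_2(P_n)$, and let $M\ge\sup_{f\in\cF}\|f\|_{L_2(P_n)}$, where $M$ may depend on the data.
Then, with a universal constant $C$,
\begin{equation}\label{dudley}
\E\sup_{f\in\cF}|(P_n-P)f|\le\frac{C}{\sqrt n}\,\E\Big\{M+\int_{M/\sqrt n}^{M}\sqrt{\ln\mathcal N(t)}\,dt\Big\}.
\end{equation}

\begin{lemma}\label{lem:product}
Suppose that $\|\bX\|_\infty\le c_2$, and let $R>0$ satisfy $R^2\eta\le1$.
Let $\varphi(\bx,t)$ be nonrandom and $1$-Lipschitz in $t$, with $\varphi(\bx,0)=0$.
Define
\[
\cB=\{\bv:\|\bv\|_1\le R,\ P(\bX^\top\bv)^2\le2\},\qquad
f_{\bu,\bv}(\bx)=(\bx^\top\bu)\,\varphi(\bx,\bx^\top\bv).
\]
Then $Z=\sup_{\bu,\bv\in\cB}|(P_N-P_n)f_{\bu,\bv}|$ satisfies $\E Z\le CR\eta(\ln n)^{3/2}$.
\end{lemma}

\begin{proof}
Since $P_N-P$ is an average of $m$ copies of $P_n-P$, it suffices to bound the left side of \eqref{dudley} for $\cF=\{f_{\bu,\bv}:\bu,\bv\in\cB\}$.
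Fix the data, and put $d(\bv,\bv')=\max_{j\le n}|\bX_{1j}^\top(\bv-\bv')|$.

We first cover $\cB$ by Maurey's argument.
Each $\bv\in\cB$ is the mean of a random vertex of the $\ell_1$ ball of radius $R$.
For $0<t\le c_2R$, average $J=\lceil2c_2^2R^2t^{-2}\ln(4n)\rceil$ independent copies of this vertex.
By Hoeffding's inequality, the average is at $d$-distance more than $t$ from $\bv$ with probability at most $2n\exp\{-Jt^2/(2c_2^2R^2)\}\le1/2$.
There are at most $(2p)^J$ possible averages, so that many $d$-balls of radius $t$ cover $\cB$.
Choosing a point of $\cB$ in each ball that meets $\cB$ gives a $2t$-net inside $\cB$.

Let $\sigma^2=2+R^2D$, so that $\|\bv\|_n\le\sigma$ on $\cB$ by \eqref{gram}.
The assumptions on $\varphi$ give
\[
|f_{\bu,\bv}(\bx)-f_{\bu',\bv'}(\bx)|\le|\bx^\top(\bu-\bu')|\,|\bx^\top\bv|+|\bx^\top\bu'|\,|\bx^\top(\bv-\bv')| .
\]
Hence, for $\bu,\bv,\bu',\bv'\in\cB$,
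\[
\|f_{\bu,\bv}-f_{\bu',\bv'}\|_{L_2(P_n)}\le\sigma\{d(\bu,\bu')+d(\bv,\bv')\},
\qquad
\|f_{\bu,\bv}\|_{L_2(P_n)}\le M:=c_2R\sigma .
\]
Thus $\mathcal N(4\sigma t)\le(2p)^{2J}$, which gives $\ln\mathcal N(t)\le CM^2t^{-2}\ln n\ln p$ for $0<t\le M$.
The right side of \eqref{dudley} is therefore at most $CR\eta(\ln n)^{3/2}\,\E\sigma$, and $\E\sigma^2\le2+CR^2\eta\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K=\sqrt{\mu/\min(c_1,c_4)}$ and $R=4K\sqrt k$, so that $R^2\eta\to0$ by \eqref{eta}.
We work on the event where $R^2D\le1$ and where (C3), (C5), (R1) and the bounds of Lemma~\ref{lem:score} hold.
Its probability tends to one.
Since $\bv^\top\mathcal H(\be^*)\bv\le\mu\|\bv\|_n^2$, we have $\|\bv\|_2\le K\|\bv\|_n$ for the vectors in (C3), and $\|\bv_{S^*}\|_1\le K\sqrt q\,\|\bv\|_n$ for those in (C5).
Both kinds of vector therefore satisfy
\begin{equation}\label{cone}
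\|\bv\|_1\le R\|\bv\|_n .
\end{equation}

\emph{Step 1: the Lasso.}
Let $\bw=\widetilde\be-\be^*$.
By (R2), $\|\nabla\cL_1(\be^*)\|_\infty\le\lambda/2$.
Taylor's formula, (R1) and the definition of $\widetilde\be$ give
\[
\frac\kappa2\|\bw\|_n^2-\frac\lambda2\|\bw\|_1\le\cL_1(\widetilde\be)-\cL_1(\be^*)\le\lambda\big(\|\bw_{S^*}\|_1-\|\bw_{S^*_c}\|_1\big).
\]
Thus $\kappa\|\bw\|_n^2\le\lambda(3\|\bw_{S^*}\|_1-\|\bw_{S^*_c}\|_1)$.
It follows that $\bw$ is one of the vectors in (C5), and that $\|\bw\|_n\le3K\sqrt q\,\lambda/\kappa$.
By (R1), $\|\bw\|_n$ is also at most the length of $\bar\Theta$.
So $\|\bw\|_n\le a$ for a nonrandom $a=C\min(1,\sqrt q\,\lambda)$, and $\bw/a\in\cB$ by \eqref{cone} and \eqref{gram}.

\emph{Step 2: the slope at $\be^*$.}
Let $\pi$ be the projection of $\mathbb R$ onto $\bar\Theta$, and apply Lemma~\ref{lem:product} with
\[
\varphi(\bx,t)=\frac{b'(\pi(\bx^\top\be^*+at))-b'(\pi(\bx^\top\be^*))}{\mu a}.
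\]
By (R1), $b'(\bX^\top\widetilde\be)-b'(\bX^\top\be^*)=\mu a\,\varphi(\bX,\bX^\top\bw/a)$ at every sample point.
Hence \eqref{grad} and the two lemmas yield
\[
\sup_{\bu\in\cB}|\langle\nabla\ell(\be^*),\bu\rangle|\le W:=R\|\nabla\cL(\be^*)\|_\infty+\mu aZ=O_p(e_N).
\]

\emph{Step 3: convexity.}
Let $\be\ne\be^*$ satisfy $\|\be\|_0\le k$ and $\ell(\be)\le\ell(\be^*)$.
Then $\be-\be^*$ is one of the vectors in (C3).
So we may write $\be-\be^*=t_1\bu$ with $t_1>0$ and $\|\bu\|_n=1$, and $\bu\in\cB$ by \eqref{cone} and \eqref{gram}.
Put $t=\min\{t_1,\delta/(c_2R)\}$, so that $|t\bX^\top\bu|\le\delta$.
By the convexity of $\ell$, Taylor's formula and \eqref{curv},
\[
0\ge\ell(\be^*+t\bu)-\ell(\be^*)\ge-Wt+\kappa t^2/2 .
\]
Thus $t\le2W/\kappa$.
Since $Re_N\lesssim k\eta(\ln n)^{3/2}\to0$, we have $2W/\kappa<\delta/(c_2R)$ with probability tending to one.
In that case $t=t_1$, and
\[
\|\be-\be^*\|_2\le Kt_1\le2KW/\kappa .
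\]
Because $\be^*$ is feasible and $\ell$ is lower semicontinuous, a minimizer $\widehat\be_{[k]}$ exists, and every minimizer obeys this bound.

\emph{Step 4: screening.}
If $S^*\not\subset\widehat S_{[k]}$, then $\|\widehat\be_{[k]}-\be^*\|_2\ge w_1N^{-\tau_1}$.
It therefore suffices to check that $e_N=o(N^{-\tau_1})$.
The first term of \eqref{eN} is $O(N^{(\tau_2+\alpha-1)/2})=o(N^{-\tau_1})$ by \eqref{rates}.
Apart from the factor $(\ln n)^{3/2}$, the second term is at most of order
\[
k^2\eta^2\lesssim N^{-\nu\tau_1},\qquad
\sqrt k\,\eta\lesssim N^{-(\nu\tau_1+\tau_2)/2},\qquad
k\eta^2\lesssim N^{-\nu\tau_1-\tau_2}
\]
in cases (a), (b) and (c), respectively.
In each case the exponent is less than $-\tau_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
\emph{Step 1: the model.}
Let $\gamma=\nu\tau_1+2\tau_2+\alpha<1$, and take $m=\lceil n^{1/\gamma-1}\rceil$, so that $n\asymp N^\gamma$.
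Put
\[
p=\lceil e^{N^\alpha}\rceil,\qquad s=\lceil N^{\tau_2}\rceil,\qquad q=2s,\qquad k=q+1,\qquad r=N^{-\tau_1}.
\]
Then $\eta\asymp N^{-\nu\tau_1/2-\tau_2}$.
Let $\lambda_0=q\eta$ in case (a) and $\lambda_0=12\eta$ in case (b).
We show that screening fails for every $\lambda\ge\lambda_0$.

Set $a=\sqrt s\,\lambda_0/4$ and $G=a\eta$.
Then $G\asymp N^{-\nu\tau_1-\tau_2/2}$ in case (a), and $G\asymp N^{-\nu\tau_1-3\tau_2/2}$ in case (b).
In both cases $a\lesssim N^{(\tau_2-\nu\tau_1)/2}$ and $\tau_2<2(1-\nu)\tau_1\le\nu\tau_1$.
The hypotheses therefore give
\begin{equation}\label{scales}
a+sr\to0,\qquad \sqrt{\ln p/N}=o(r),\qquad r=o(G),\qquad G=o(\lambda_0).
\end{equation}
Let $\xi,z_1,\dots,z_p$ be independent uniform signs, and let $\bar z=s^{-1}\sum_{l\le s}z_l$.
Define
\[
x_l=\begin{cases}z_l-\bar z+\xi/\sqrt s,&l\le s,\\ z_l,&l>s,\end{cases}
\qquad
\beta_l^*=\begin{cases}\lambda_0/4,&l\le s,\\ r,&s<l\le q,\\ 0,&l>q,\end{cases}
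\]
and let $y$ be $\bX^\top\be^*$ plus independent standard normal noise.
Then $\E\bX\bX^\top=I$, $\|\bX\|_\infty\le3$, and
\begin{equation}\label{signal}
\bX^\top\be^*=a\xi+r\sum_{s<l\le q}x_l\in\bar\Theta:=[-1,1].
\end{equation}

\emph{Step 2: the hypotheses.}
Here $b''=\mu=1$ and $c_2=3$.
Conditions (C1), (C2) and (R2) hold by construction, as does \eqref{rates} when $\lambda=O(q\eta)$.
With probability $1-O(1/p)$, the bounds of Lemma~\ref{lem:score} hold, $kD\le Ck\eta=o(1)$, and $\min_lP_Nx_l^2\ge1/2$, the last by Hoeffding's inequality.
On this event (C4) holds with $c_3=18$, and \eqref{gram} gives
\begin{equation}\label{rip}
\tfrac12\|\bu\|_2^2\le\|\bu\|_n^2\le2\|\bu\|_2^2\qquad\text{whenever }\|\bu\|_1^2\le16k\|\bu\|_2^2 .
\end{equation}
This yields (C3) and (C5) with $c_1=c_4=1/2$.
On the same event,
\[
\|\nabla\cL_1(\boldsymbol 0)\|_\infty\le\|\nabla\cL_1(\be^*)\|_\infty+\|P_n\bX\bX^\top\be^*\|_\infty
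\le\frac{\lambda_0}2+(1+qD)\frac{\lambda_0}4<\lambda .
\]
Hence $\widetilde\be=\boldsymbol 0$ is the unique Lasso solution, and (R1) holds.
We work on this event from now on.

\emph{Step 3: the gradient.}
Let $\bg=\nabla\ell(\be^*)$ and $\bh=(P_n-P)(\bX\xi)$.
By \eqref{grad},
\[
\bg=(P_n-P)(\bX\bX^\top\be^*)-(P_N-P)(\bX\bX^\top\be^*)+\nabla\cL(\be^*).
\]
By \eqref{signal}, the first term is within $rsD$ of $a\bh$ in the sup norm.
The other two are $O_p(\sqrt{\ln p/N})$ in that norm, by Hoeffding's inequality and Lemma~\ref{lem:score}.
So \eqref{scales} gives $\|\bg-a\bh\|_\infty=o_p(G)$.
Since $\|\bh\|_\infty=O_p(\eta)$ and $\E\|\bh_{S^*}\|_2^2\le q/n=o(s\eta^2)$, we obtain
\begin{equation}\label{gsmall}
\|\bg\|_\infty=O_p(G),\qquad\|\bg_{S^*}\|_2^2=o_p(sG^2).
\end{equation}

For $l>q$, the $h_l$ are independent averages of $n$ uniform signs.
The standard lower bound on binomial coefficients \citep[Theorem~11.1.3]{cover2006} states that, for every possible value $t$ of $h_l$,
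\[
\Pr(h_l=t)\ge\frac1{n+1}\exp\Big[-\frac n2\{(1+t)\ln(1+t)+(1-t)\ln(1-t)\}\Big].
\]
As $\ln(1\pm t)\le\pm t$, this is at least $e^{-nt^2}/(n+1)$.
Choose such a $t$ in $[\eta/2,\eta/2+2/n]$.
Then $nt^2=(\ln p)/4+o(1)$, and since $\ln n=o(\ln p)$ we get $\Pr(h_l\ge\eta/2)\ge p^{-1/2}$.
The number of $l>q$ with $h_l\ge\eta/2$ is thus binomial, with mean at least $(p-q)p^{-1/2}$, which grows faster than $s$.
By Chebyshev's inequality, with probability tending to one there is a set $T\subset S^*_c$ with $|T|=s$ and $g_l\ge G/3$ for all $l\in T$.

\emph{Step 4: comparison.}
The surrogate is quadratic, with $\ell(\be^*+\bu)-\ell(\be^*)=\bg^\top\bu+\|\bu\|_n^2/2$.
Suppose that $\be$ is feasible and that its support $S$ contains $S^*$.
Then $|S\setminus S^*|\le1$, and $\bu=\be-\be^*$ is supported in $S$.
By \eqref{rip} and \eqref{gsmall}, uniformly over such $\be$,
\[
\ell(\be)-\ell(\be^*)\ge\bg^\top\bu+\tfrac14\|\bu\|_2^2\ge-\|\bg_S\|_2^2\ge-\|\bg_{S^*}\|_2^2-\|\bg\|_\infty^2=o_p(sG^2).
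\]
Now obtain $\be'$ from $\be^*$ by setting the $s$ coefficients equal to $r$ to zero and the coefficients in $T$ to $-G/6$.
Then $\|\be'\|_0=q<k$, and by \eqref{rip}, \eqref{gsmall} and $r=o(G)$,
\[
\ell(\be')-\ell(\be^*)\le sr\|\bg\|_\infty-\frac{sG^2}{18}+sr^2+\frac{sG^2}{36}=-\frac{sG^2}{36}+o_p(sG^2).
\]
With probability tending to one, $\be'$ therefore has a smaller loss than every feasible vector whose support contains $S^*$.
Minimizers exist by \eqref{rip}, and none of them retains all of $S^*$.
\end{proof}

\end{document}
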